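# Which Perturbations Does a Probability Distribution Admit? Tangent Vectors and Derivative Towers for the Integrals of $\lambda_S$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The differentiable language $\lambda_S$ of Sherman, Michel and Carbin represents a probability distribution by its expectation functional, and an infinitesimal perturbation by a second functional of total mass zero. We determine which of these functionals are velocities of families of probability distributions. The setting is semantic: distributions are compactly supported measures on $\mathbb R^d$, and the regularity of a family is tested against smooth functions.

For every distribution we give necessary and sufficient inequalities, separately for $C^1$, $C^{1,1}$ and smooth families. The three answers differ in general, but the hierarchy then stops. The velocity of a $C^{2,\beta}$ family with $\beta>0$ is always that of a smooth family, whereas for $C^2$ families this can fail. The criterion for smooth families is a relaxed form of finite Fisher information.

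For distributions that are sufficiently thick in a submanifold, we solve the criterion explicitly. A velocity is an arbitrary mass-zero Schwartz distribution along the support plus a square-integrable motion normal to it. It follows that gradient estimators using only values and first derivatives of the integrand are incomplete, already at the uniform distribution on $[0,1]$.

## 1 Introduction

Many learning objectives are expectations under a distribution that depends on a parameter,
$$\ell(t)=\mu_t f=\int f\,d\mu_t .$$
Differentiating such an objective at $t=0$ means finding the *velocity* $Tf=\frac{d}{dt}\mu_tf\,|_{t=0}$. Two recipes dominate practice [13]. Reparameterization moves the samples of $\mu=\mu_0$, and the score-function method reweights them. They give, respectively,
$$Tf=\int\langle v,\nabla f\rangle\,d\mu\qquad\text{and}\qquad Tf=\int s\,f\,d\mu .$$

The language $\lambda_S$ [15] is committed to neither recipe. It represents a distribution as an element of the type
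$$\texttt{Integral}\ A=(A\to\mathbb R)\to\mathbb R,$$
and a perturbation as another element of the same type. To differentiate the mean and variance of the uniform distribution, its authors write a perturbation by hand and note that its total mass has to be zero.

This raises a question. *Which mass-zero integrals are perturbations of a given probability distribution?* Positivity imposes further constraints, and it is not clear in advance how many. A program in $\lambda_S$ carries a whole tower of derivatives, and each level of the tower could exclude more velocities.

**Approach.** A velocity $T$ is realized once the line $\mu+tT$ can be bent into the cone of positive measures. That cone has empty interior among the integrals, so a small error cannot simply be absorbed by adding a positive term. We instead split the error by frequency, with a cutoff that depends on $t$. The low frequencies are absorbed by a multiple of Lebesgue measure. The high frequencies are kept, since their effect on every smooth test function vanishes to infinite order in $t$. This reduces the problem to a second-order condition, which convex duality turns into an inequality involving only $\mu$ and $T$.

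**Contributions.** All results concern compactly supported probability measures on $\mathbb R^d$ and smooth test functions.

1. *A collapse of the tower* (§4). For even $n\ge2$, any $\beta\in(0,1]$ and any number of parameters, the derivatives of order less than $n$ of a $C^{n,\beta}$ family at a point are also those of a smooth family.
2. *The tangent spaces of every distribution* (§5). We characterize the velocities of $C^1$, $C^{1,1}$ and smooth families. Examples separate the three, and show that $C^2$ is not enough for the collapse.
3. *An explicit description* for distributions that are thick in a submanifold (§6.1). These include uniform, Beta and Cantor distributions, and positive continuous densities on compact curves and surfaces.
4. *Two incompleteness results* (§6.2–6.3). First-order gradient estimators miss some velocities of the uniform distribution. With three parameters in $\mathbb R^3$, smooth reparameterization and reweighting together miss some second derivatives at a point mass.

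We do not claim that the families we construct are computable or definable by closed terms.

## 2 An Introduction by Example

### 2.1 Mass Zero Is Not Enough

Suppose $t\mapsto\mu_tf$ has a Lipschitz derivative for every smooth $f$. Let $g$ be smooth and vanish on the support of $\mu$. The function $\mu_t(g^2)$ is nonnegative and vanishes at $0$, so it is $O(t^2)$. For smooth $h$, Cauchy–Schwarz gives $\mu_t(gh)^2\le\mu_t(g^2)\,\mu_t(h^2)$. Dividing by $t^2$ and letting $t\to0$ yields
$$|T(gh)|\le C_g\,\|h\|_{L^2(\mu)}.\tag{1}$$

At the point mass $\delta_0$, taking $g$ to be a coordinate forces $Tf=\langle v,\nabla f(0)\rangle$ for some vector $v$. For the uniform distribution on the segment $[-1,1]\times\{0\}$, taking $g=y$ excludes $Tf=\partial_yf(0,0)$. Both constraints limit how mass can leave the support.

### 2.2 Perturbations of High Order

Along the support there is much more freedom. Fix a real, even Schwartz function $\varphi$ whose Fourier transform equals $1$ near the origin. Throughout the paper, $\varphi_\varepsilon=\varepsilon^{-d}\varphi(\cdot/\varepsilon)$.

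Take $d=1$ and a cutoff $\chi$ supported in $(0,1)$ that equals $1$ near $1/2$. Consider the density on $[0,1]$
$$1+t\,\chi(x)\,\varphi_\varepsilon''(x-\tfrac12),\qquad \varepsilon=|t|^{1/4}.$$
The second term is $O(|t|^{1/4})$, so the density is positive for small $t$. By Lemma 3.3 below, its integral against a smooth $f$ is
$$\int_0^1f+t\,f''(\tfrac12)$$
plus a smooth function of $t$ that vanishes to infinite order at $0$. After normalization, we have a smooth family through the uniform distribution with velocity $f\mapsto f''(1/2)$. Thus a first derivative in the parameter can require a second derivative of the integrand.

## 3 Integrals, Families and Towers

### 3.1 Definitions

Test functions lie in $C^\infty(\mathbb R^d)$, with seminorms
$$\|f\|_k=\max_{|\alpha|\le k}\ \sup_{|x|\le k}|\partial^\alpha f(x)| .$$
An *integral* is a linear functional $T$ such that $\|T\|_k^*=\sup_{\|f\|_k\le1}|Tf|$ is finite for some $k$. Equivalently, it is a compactly supported Schwartz distribution. An integral is *positive* if $Tf\ge0$ whenever $f\ge0$, and it is then a measure. A *probability distribution* is a positive integral with $\mu1=1$. We enlarge $k$ freely, and $C$ denotes a constant that may change from line to line.

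A *family* assigns a probability distribution $\mu_t$ to each $t$ in a neighborhood of $0\in\mathbb R^p$. It is of class $C^n$, $C^{n,\beta}$ or $C^\infty$ if $t\mapsto\mu_tf$ is of that class for every test function $f$. Here $C^{n,\beta}$ means that the $n$th derivatives are locally Hölder with exponent $\beta\in(0,1]$.

These classes match the derivative towers of $\lambda_S$. A consistent tower whose derivatives through order $n+1$ avoid the undefined value $\bot$ describes a $C^{n,1}$ function [15, §4].

For $p=1$, we write $V^1(\mu)$, $V^{n,\beta}(\mu)$ and $V^\infty(\mu)$ for the sets of velocities at $0$ of families of the given class with $\mu_0=\mu$. Each is a vector space: scalars act by rescaling $t$, and the velocity of $\frac12(\mu_{2t}+\nu_{2t})$ is the sum of those of $\mu_t$ and $\nu_t$.

**Definition.** Let $a(t)$ be a polynomial in $t\in\mathbb R^p$ whose coefficients are integrals. It is *positive to order $s$* if, for some $C$ and $k$,
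$$a(t)f\ge-C|t|^s\|f\|_k$$
for all $f\ge0$ and all $t$ in a neighborhood of $0$.

### 3.2 Preliminaries

**Lemma 3.1.** *The derivatives at $0$ of a family are integrals. The Taylor polynomial $a(t)$ of degree $n$ of a $C^{n,\beta}$ family is positive to order $n+\beta$.*

*Proof.* Each derivative is a pointwise limit of a sequence of difference quotients. It is therefore an integral, by the Banach–Steinhaus theorem for the Fréchet space $C^\infty(\mathbb R^d)$. For $t\ne0$ in a small closed ball, the integrals $|t|^{-n-\beta}(\mu_t-a(t))$ are bounded on each $f$. By the same theorem they are bounded in one norm $\|\cdot\|_k^*$. Now use $\mu_tf\ge0$. ∎

The next lemma is a case of the Mazur–Orlicz theorem [12].

**Lemma 3.2.** *Let $N$ be a seminorm, and let $w$ be a real, positively homogeneous function on the nonnegative test functions. Suppose that $\sum_iw(f_i)\le N(\sum_if_i)$ for all finite lists of $f_i\ge0$. Then some linear functional $R$ satisfies $|Rf|\le N(f)$ for all $f$, and $Rf\ge w(f)$ for all $f\ge0$.*

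*In particular, if an integral $a$ satisfies $af\ge-\eta\|f\|_k$ for all $f\ge0$, then $a+e$ is positive for some $e$ with $\|e\|_k^*\le\eta$.*

*Proof.* Put
$$P(f)=\inf\Big\{N\Big(f+\sum_i f_i\Big)-\sum_i w(f_i)\Big\},$$
where the infimum is over finite, possibly empty, lists of $f_i\ge0$. Then $-N\le P\le N$, and $P$ is sublinear. Hahn–Banach gives a linear $R\le P$. For $f\ge0$ we have $R(-f)\le P(-f)\le-w(f)$. For the last assertion, take $w=-a$ and $N=\eta\|\cdot\|_k$. ∎

Call a function of $t$ *flat* if it is smooth and all its derivatives, including its value, vanish at $0$.

**Lemma 3.3.** *If $\|e\|_k^*<\infty$ and $0<\varepsilon\le1$, then*
$$\sup|e*\varphi_\varepsilon|\le C_k\,\varepsilon^{-d-k}\|e\|_k^*.$$
*Suppose further that $e(t)$ is smooth in the norm $\|\cdot\|_k^*$ for $t\ne0$, and that each of its derivatives is bounded by some power of $1/|t|$. Then for $\alpha>0$ and $g\in C_c^\infty(\mathbb R^d)$, the function*
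$$t\mapsto e(t)\big(g-\varphi_{|t|^\alpha}*g\big),$$
*extended by $0$ at the origin, is flat.*

*Proof.* The first claim follows from $(e*\varphi_\varepsilon)(x)=e(\varphi_\varepsilon(x-\cdot))$.

The Fourier transform of $g-\varphi_\varepsilon*g$ is $(1-\hat\varphi(\varepsilon\xi))\hat g(\xi)$. The $j$th $\varepsilon$-derivative of the first factor is $O(|\xi|^j)$, and it vanishes for $|\xi|\le c/\varepsilon$. Since $\hat g$ decays rapidly,
$$\|\partial_\varepsilon^j(g-\varphi_\varepsilon*g)\|_k=O(\varepsilon^N)\qquad\text{for all } j,N.$$
By the product and chain rules, every derivative of the stated function is $O(|t|^N)$ for all $N$. This proves the second claim. ∎

From now on $0/0=0$, and $c/0=\infty$ for $c>0$.

**Lemma 3.4.** *Let $m,N\ge0$, and suppose that $m+bt+rt^2+N|t|^3\ge0$ for all real $t$. Then*
$$b^2/m\le4r+12\,m^{1/3}N^{2/3}.$$

*Proof.* If $m=0$, then $b=0$ and $r\ge0$. If $N=0$, use the discriminant. Otherwise put $\tau=(m/N)^{1/3}$ and $u=m/\tau^2=N\tau=m^{1/3}N^{2/3}$.

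Adding the inequalities at $t=\pm\tau$ gives $r\ge-2u$. If $|b|\le2m/\tau$, then $b^2/m\le4u\le4r+12u$. If not, take $t=-2m/b$, so that $|t|<\tau$. The hypothesis then gives $b^2/(4m)=m/t^2\le r+u$. ∎

We also fix a smooth partition of unity $(\rho_j)_{j\in\mathbb Z}$ on $\mathbb R^p\setminus\{0\}$. Each $\rho_j$ is supported in $2^{-j-1}\le|t|\le2^{-j+1}$, and $|\partial^\gamma\rho_j|\le C_\gamma2^{j|\gamma|}$.

## 4 Repairing a Derivative Tower

The main construction turns approximate positivity into exact positivity. It alters only the derivatives of order $n$ and higher.

**Proposition 4.1.** *Let $n\ge2$ be even. Let $a(t)$ be positive to some order $s>n$, with $a(t)1=1+O(|t|^n)$. Then some smooth family has the same derivatives at $0$ as $a$ through order $n-1$.*

*Proof.* We may assume $s\le n+1$. Choose $k$ large enough for the positivity estimate and for all coefficients of $a$.

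*Step 1: a positive approximation.* For each small $t$, Lemma 3.2 gives a positive integral $\nu_t$ with $\|\nu_t-a(t)\|_k^*\le C|t|^s$. We smooth this choice in $t$.

Multiply each $\rho_j$ by a grid partition of unity of mesh $c\,2^{-j(n+1)}$, with $c$ small, and choose a point $t_i$ in the support of each nonzero product $\chi_i$. The $\chi_i$ form a partition of unity with bounded overlap. On the support of $\chi_i$,
$$|t-t_i|\le|t|^{n+1}\qquad\text{and}\qquad|\partial^\gamma\chi_i(t)|\le C_\gamma|t|^{-(n+1)|\gamma|}.$$
For small $t\ne0$ put
$$\nu(t)=\sum_i\chi_i(t)\,\nu_{t_i},\qquad e(t)=\nu(t)-a(t).$$
Then $\nu(t)$ is positive. Since $a$ is Lipschitz near $0$ in the norm $\|\cdot\|_k^*$, we have $\|e(t)\|_k^*\le C|t|^s$. Each derivative of $e$ is bounded by a power of $1/|t|$.

*Step 2: removing the low frequencies.* Let $\varepsilon=|t|^\alpha$ with $\alpha=(s-n)/(2(d+k))$. By Lemma 3.3,
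$$\sup|e(t)*\varphi_\varepsilon|\le C|t|^{n+(s-n)/2}\le|t|^n$$
for small $t$. Choose $\chi\in C_c^\infty(\mathbb R^d)$ with $\chi\ge0$ and $\chi=1$ near the ball $|x|\le k$. Then
$$c(t)=\nu(t)+\chi\cdot\big(|t|^n-e(t)*\varphi_\varepsilon\big)\,dx$$
is a positive measure with compact support. Put $c(0)=a(0)$, which is positive by hypothesis.

*Step 3: smoothness.* For a test function $f$, let $g=\chi f$. Since $e(t)f=e(t)g$ and $\varphi$ is even,
$$c(t)f=a(t)f+|t|^n\int\chi f\,dx+e(t)\big(g-\varphi_\varepsilon*g\big).$$
The last term is flat by Lemma 3.3, and $|t|^n$ is a polynomial because $n$ is even. Hence $c(t)f$ is smooth and equals $a(t)f+O(|t|^n)$. In particular $c(t)1=1+O(|t|^n)$, so $\mu_t=c(t)/(c(t)1)$ is the required family. ∎

**Theorem 4.2.** *Let $n\ge2$ be even and $\beta\in(0,1]$. For every $C^{n,\beta}$ family, with any number of parameters, there is a smooth family with the same derivatives at $0$ through order $n-1$.*

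*Proof.* The Taylor polynomial of degree $n$ has total mass $1$. By Lemma 3.1 it is positive to order $n+\beta$. Apply Proposition 4.1. ∎

In terms of towers, the case $n=2$ says that a velocity compatible with a bounded third derivative is compatible with derivatives of all orders.

## 5 The Tangent Spaces

### 5.1 Three Criteria

**Theorem 5.1.** *Let $\mu$ be a probability distribution on $\mathbb R^d$, and let $T$ be an integral with $T1=0$.*

*(i) $T\in V^1(\mu)$ if and only if there is a $k$ such that, for every $\eta>0$ and some $C_\eta$,*
$$|Tf|\le C_\eta\,\mu f+\eta\|f\|_k\qquad\text{for all }f\ge0.$$

*(ii) $T\in V^{1,1}(\mu)$ if and only if, for some $C$ and $k$,*
$$(Tf)^2\le C\,\mu f\,\|f\|_k\qquad\text{for all }f\ge0.$$

*(iii) For every $\beta\in(0,1]$ we have $V^{2,\beta}(\mu)=V^\infty(\mu)$. Moreover, $T$ lies in this space if and only if, for some $C$, $k$ and $\gamma\in(0,1)$,*
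$$\sum_i\frac{(Tf_i)^2}{\mu f_i}\ \le\ C\,\Big\|\sum_if_i\Big\|_k+C\sum_i(\mu f_i)^\gamma\,\|f_i\|_k^{1-\gamma}\tag{F}$$
*for all finite lists of test functions $f_i\ge0$. One can then take $\gamma=1/3$.*

When $\sum f_i=1$, the left side of (F) is the Fisher information of observing a random index $i$, drawn with probability $f_i(x)$. A score $s\in L^2(\mu)$ satisfies (F) without the last sum, since Cauchy–Schwarz gives $(Tf)^2/\mu f\le\int s^2f\,d\mu$. The last sum is what allows mass to move.

*Proof.* *Necessity in (i).* The integrals $r_t=(\mu_t-\mu)/t-T$ tend to $0$ pointwise. By Banach–Steinhaus they are bounded in some norm $\|\cdot\|_k^*$ for small $t$. By Arzelà–Ascoli, the unit ball of $\|\cdot\|_{k+1}$ is totally bounded for $\|\cdot\|_k$. Hence $\|r_t\|_{k+1}^*\to0$. For small $t>0$, the inequalities $\mu_{\pm t}f\ge0$ now give $|Tf|\le\mu f/t+\eta\|f\|_{k+1}$.

*Necessity in (ii).* By Lemma 3.1, $\mu f+tTf+Ct^2\|f\|_k\ge0$ for small $t$. After enlarging $C$, this holds for all real $t$. Take the discriminant.

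*Sufficiency in (i) and (ii).* Either hypothesis gives
$$\mu f+\tau Tf\ge-|\tau|\,\omega(\tau)\|f\|_k\qquad(f\ge0).$$
In case (i) we can take $\omega(\tau)\to0$ as $\tau\to0$, and in case (ii) we can take $\omega(\tau)=C|\tau|$.

By Lemma 3.2, $\mu+\tau(T+e_\tau)$ is positive for some $e_\tau$ with $\|e_\tau\|_k^*\le\omega(\tau)$. By convexity, so is $\mu+t(T+e_\tau)$ for every $t$ between $0$ and $\tau$. Therefore
$$c(t)=\mu+tT+t\sum_j\rho_j(t)\,e_{\tau_j},\qquad\tau_j=\operatorname{sign}(t)\,2^{1-j},$$
is positive for small $t\neq0$. Put $c(0)=\mu$.

Let $\bar\omega(t)=\sup_{|\tau|\le4|t|}\omega(\tau)$. Away from $0$, the last term of $c(t)$ is $O(|t|\bar\omega)$, its derivative is $O(\bar\omega)$, and its second derivative is $O(\bar\omega/|t|)$. So $c$ is $C^1$ in case (i) and $C^{1,1}$ in case (ii), with velocity $T$. Dividing by $c(t)1$ preserves both facts.

*Part (iii).* The equality of spaces is Theorem 4.2. Write $q(f)=(Tf)^2/\mu f$.

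Suppose $T\in V^\infty(\mu)$. By Lemma 3.1, there is an integral $R$ such that
$$\mu f+tTf+t^2Rf+C|t|^3\|f\|_k\ge0\qquad(f\ge0)$$
for small $t$. After enlarging $C$, this holds for all real $t$. Lemma 3.4 gives
$$q(f)\le4Rf+C(\mu f)^{1/3}\|f\|_k^{2/3}.$$
Summing over a list and using the linearity of $R$ gives (F) with $\gamma=1/3$.

Conversely, assume (F). Then $q$ is finite. Apply Lemma 3.2 with
$$w(f)=q(f)-C(\mu f)^\gamma\|f\|_k^{1-\gamma},\qquad N=C\|\cdot\|_k,$$
to obtain an integral $R$ with $Rf\ge w(f)$ for $f\ge0$. Young's inequality gives
$$|tTf|\le\tfrac12\mu f+t^2q(f)$$
and
$$Ct^2(\mu f)^\gamma\|f\|_k^{1-\gamma}\le\tfrac12\mu f+C'|t|^{2/(1-\gamma)}\|f\|_k .$$
Together these show that $\mu+tT+t^2R$ is positive to order $2/(1-\gamma)>2$. Proposition 4.1, with $n=2$, supplies a smooth family with velocity $T$. ∎

### 5.2 The Criteria Are Different

**Proposition 5.2.** *(a) For the uniform distribution on a segment in the plane, $V^1\ne V^{1,1}$.*

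*(b) There is a $C^2$ family on $\mathbb R$ whose velocity is not that of any $C^{2,\beta}$ family with $\beta>0$. In particular, $V^{1,1}\ne V^\infty$ for some distribution on $\mathbb R$.*

*Proof.* (a) Take the segment of §2.1 and $Tf=\partial_yf(0,0)$. By (1), $T\notin V^{1,1}$.

Let $f\ge0$ and $\|f\|_2=1$. Since $f$ is Lipschitz along the segment, $\mu f\ge c\,f(0,0)^2$. Since $f$ is nonnegative along the vertical axis, Taylor's formula gives $(Tf)^2\le Cf(0,0)$. By homogeneity,
$$|Tf|\le C(\mu f)^{1/4}\|f\|_2^{3/4}\qquad(f\ge0).$$
Young's inequality now gives criterion (i).

(b) For $n\ge1$, let $x_n=2^{-n}$, and let $m_n$ be proportional to $2^{-n^2}$ with $\sum m_n=1$. Choose $v_n>0$ with $m_nv_n^2=2^{-n}$, and put
$$\mu_tf=\sum_nm_n\,f\big(x_n+\sin(tv_n)\big).$$
The series and its first two derivatives converge uniformly, so the family is $C^2$. Its velocity is $Tf=\sum m_nv_nf'(x_n)$.

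Suppose (F) holds with constants $C,k,\gamma$. Let $\psi_n\ge0$ equal $1$ near $x_n$, be supported within $x_n/4$ of $x_n$, and satisfy $\|\psi_n\|_k\le C2^{nk}$. Put $K=2^{(k+1)n}$ and
$$f_\pm(x)=\tfrac12\psi_n(x)\big(1\pm\sin(K(x-x_n))\big).$$
Then $f_++f_-=\psi_n$, $\mu f_\pm=m_n/2$ and $Tf_\pm=\pm m_nv_nK/2$. Also $\|f_\pm\|_k\le CK^k$. So (F) gives
$$2^{(2k+1)n}=m_nv_n^2K^2\le C2^{nk}+Cm_n^\gamma K^k .$$
The last term tends to $0$, so this fails for large $n$. ∎

## 6 Distributions and Their Estimators

### 6.1 Distributions on Manifolds

Let $M\subseteq\mathbb R^d$ be a closed, embedded smooth submanifold containing $E=\operatorname{supp}\mu$. It may be a finite set or all of $\mathbb R^d$.

**Definition.** The distribution $\mu$ is *thick in $M$* if there is an $A>0$ with the following property. For every $N$ there are $C$ and $k$ such that
$$\sup\{|f(y)|:y\in M,\ \operatorname{dist}(y,E)\le r\}\le Cr^{-A}\int|f|\,d\mu+Cr^N\|f\|_k\tag{2}$$
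for all test functions $f$ and all $r\in(0,1]$.

Here is a sufficient condition. Suppose there are $a,c>0$ such that, for each $x\in E$ and each small $r$, the set $M\cap B(x,r)$ contains a ball of $M$ of radius $cr$ on which $\mu\ge cr^a\operatorname{vol}_M$.

To verify (2), work in a finite atlas near $E$ and replace $f$ on $M\cap B(x,r)$ by its Taylor polynomial of degree less than $N$. The error is $O(r^N\|f\|_k)$. By equivalence of norms on polynomials, the supremum of that polynomial is at most $C$ times its mean absolute value on the smaller ball. This gives (2) for any $A>a+\dim M$. For $r$ bounded away from $0$, the second term of (2) suffices.

The condition covers finitely supported distributions, Beta distributions, and positive continuous densities on compact submanifolds with or without boundary. The Cantor distribution is thick in $\mathbb R$ by the same argument, with a triadic piece in place of the smaller ball.

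Call an integral *tangential* if it is supported in $E$ and annihilates every function vanishing on $M$. Equivalently, it is a Schwartz distribution on $M$ supported in $E$. Its order is unrestricted.

**Lemma 6.1.** *Let $\mu$ be thick in $M$ and let $T_0$ be tangential. For every $\theta\in(0,1)$ there are $C,k$ such that*
$$|T_0f|\le C(\mu f)^\theta\|f\|_k^{1-\theta}\qquad(f\ge0).$$

*Proof.* Let $j$ be the order of $T_0$ on $M$, and fix $N>j$. Normalize so that $\|f\|_k=1$, with $k$ large.

Multiply $f$ by a cutoff that equals $1$ near $E$, is supported within $r$ of $E$, and has $i$th derivatives $O(r^{-i})$. This does not change $T_0f$. Taylor's formula and equivalence of norms give, for derivatives along $M$ of order $|\alpha|\le j$,
$$r^{|\alpha|}|\partial^\alpha f(y)|\le C\sup_{M\cap B(y,r)}|f|+Cr^N .$$
Combining this with (2) at radius $2r$, we obtain
$$|T_0f|\le Cr^{-j}\big(r^{-A}\mu f+r^N\big)\qquad(0<r\le r_0).$$
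Take $r=r_0(\mu f)^{1/(N+A)}$, or let $r\to0$ if $\mu f=0$. The bound becomes $C(\mu f)^{(N-j)/(N+A)}$. The exponent exceeds $\theta$ for large $N$, and $\mu f\le1$. ∎

**Theorem 6.2.** *Let $\mu$ be thick in $M$. Then $V^{1,1}(\mu)=V^\infty(\mu)$, and this space consists exactly of the integrals*
$$Tf=T_0f+\int\langle v,\nabla f\rangle\,d\mu,\tag{3}$$
*where $T_0$ is tangential with $T_01=0$, and $v\in L^2(\mu;\mathbb R^d)$ is normal to $M$.*

*Moreover, every finite list $T_1,\dots,T_l$ of tangential integrals of mass zero occurs as the first $l$ derivatives of a smooth one-parameter family through $\mu$.*

*Proof.* *Every $T\in V^{1,1}(\mu)$ has the form (3).* If $f\ge0$ vanishes near $E$, then $\mu_tf$ has a minimum at $0$, so $Tf=0$. Every compactly supported test function vanishing near $E$ is a difference of two such functions. Hence $T$ is supported in $E$.

Let $\pi$ be the nearest-point projection onto $M$, and put $g(x)=x-\pi(x)$. Choose a cutoff $\chi$ that equals $1$ near $E$ and is supported in a tubular neighborhood of $M$. On that neighborhood,
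$$f-f\circ\pi=\sum_ig_ih_i,\qquad h_i(x)=\int_0^1\partial_if\big(\pi(x)+sg(x)\big)\,ds,$$
and $h_i=\partial_if$ on $M$.

The functions $\chi g_i$ vanish on $M$. By (1) and the Riesz theorem, there are $v_i\in L^2(\mu)$ with $T(\chi g_ih)=\int v_ih\,d\mu$ for all $h$. Therefore
$$Tf=T(\chi^2f)=T(\chi^2\cdot f\circ\pi)+\int\langle v,\nabla f\rangle\,d\mu .$$
The first term is tangential. So is the contribution of the component of $v$ tangent to $M$. Their sum is $T_0$, and $T_01=T1=0$.

*Tangential integrals occur.* Put $a(t)=\mu+\sum_{j=1}^lt^jT_j/j!$. For $f\ge0$ and $|t|\le1$, Lemma 6.1 and Young's inequality give
$$a(t)f\ge\mu f-C|t|(\mu f)^\theta\|f\|_k^{1-\theta}\ge-C'|t|^{1/(1-\theta)}\|f\|_k .$$
Choose an even $n>l$, and then $\theta$ with $1/(1-\theta)>n$. Proposition 4.1 proves the last assertion of the theorem. In particular $T_0\in V^\infty(\mu)$.

*Square-integrable fields occur.* Let $Tf=\int\langle v,\nabla f\rangle\,d\mu$ and $f\ge0$. For $x\in E$ and a unit vector $u$, Taylor's formula gives
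$$f(x)+s\,\partial_uf(x)+\tfrac12s^2\partial_u^2f(x)+C|s|^3\|f\|_k\ge0$$
for $|s|\le1$. After enlarging $C$, this holds for all $s$. By Lemma 3.4,
$$\frac{(\partial_uf)^2}{f}\le2\,\partial_u^2f+Cf^{1/3}\|f\|_k^{2/3}\qquad\text{on }E.$$
Taking $N\ge A$ in (2) and optimizing $r$ gives $\sup_Ef\le C(\mu f)^{1/2}\|f\|_k^{1/2}$. Now take $u=v/|v|$ where $v\ne0$, and apply Cauchy–Schwarz:
$$\frac{(Tf)^2}{\mu f}\le\int\frac{\langle v,\nabla f\rangle^2}{f}\,d\mu\le2\int\nabla^2f(v,v)\,d\mu+C(\mu f)^{1/6}\|f\|_k^{5/6}.$$
The first term on the right is a continuous linear functional of $f$, since $v\in L^2(\mu)$. Summing over a list proves (F), so $T\in V^\infty(\mu)$.

Finally, $V^\infty(\mu)$ is a vector space, so it contains every integral of the form (3). ∎

### 6.2 Gradient Estimators

For the uniform distribution on $[0,1]$, take $M=\mathbb R$. Theorem 6.2 says that the smooth velocities are *all* mass-zero Schwartz distributions supported in $[0,1]$.

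Call an estimator *first-order* if it is a random linear combination of values and first derivatives of $f$ at random points, with the sum of the absolute coefficients integrable. The score-function, pathwise and measure-valued estimators of [13] have this form when their weights are integrable.

**Corollary 6.3.** *Let $\mu$ be uniform on $[0,1]$. Every $T\in V^\infty(\mu)$ has an unbiased estimator of finite variance of the form*
$$\sum_{j\le k}a_j(X)f^{(j)}(X),\qquad X\sim\mu,\quad a_j\in L^2(\mu).$$
*No single $k$ works for all $T$, and some $T$ have no unbiased first-order estimator.*

*Proof.* A Schwartz distribution supported in $[0,1]$ is bounded by a $C^j[0,1]$ norm [6, Theorem 2.3.10], and hence by the $H^{j+1}[0,1]$ norm. The Riesz theorem gives the coefficients $a_j$.

The velocity $f\mapsto f^{(k+1)}(1/2)$ is not bounded by the $C^k$ norm, so it has no such representation of order $k$. The expectation of a first-order estimator is bounded by a multiple of $\sup(|f|+|f'|)$, which excludes the velocity $f\mapsto f''(1/2)$. ∎

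### 6.3 Second Derivatives at a Point Mass

At a point mass, every smooth velocity comes from a translation (§2.1). Second derivatives behave differently.

Consider families of the form
$$\mu_tf=\int_\Omega w(t,z)\,f(x(t,z))\,dz,\tag{4}$$
where $\Omega$ is a finite disjoint union of compact cubes, and $w\ge0$ and $x$ are smooth. The combinators of the probability library in [15], such as `uniform`, `map`, `bind` and `factor`, produce this form when given smooth maps and nonnegative smooth weights.

We use the following theorem of Choi [3]. There is a symmetric $3\times3$ matrix $A(t)$, whose entries are quadratic forms in $t\in\mathbb R^3$, such that $y^\top A(t)y$ is nonnegative but is not a sum of squares of forms bilinear in $t$ and $y$.

**Proposition 6.4.** *There is a smooth three-parameter family on $\mathbb R^3$ with $\mu_0=\delta_0$ whose derivatives at $0$ through order two are not those of any family of the form (4).*

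*Proof.* Put $L_t=\frac12\sum A_{ij}(t)\partial_i\partial_j$. Let $\xi\in\mathbb R^3$ have independent coordinates, each equal to $0$ with probability $2/3$ and to $\pm\sqrt3$ with probability $1/6$ each. Its moments through order five are those of a standard Gaussian. Hence
$$\mathbb E\,f\big(A(t)^{1/2}\xi\big)=\big(1+L_t+\tfrac12L_t^2\big)f(0)+O(|t|^6\|f\|_6).$$
The polynomial on the right is therefore positive to order six. Proposition 4.1, with $n=4$, gives a smooth family satisfying
$$\mu_tf=f(0)+L_tf(0)+O(|t|^4).$$

Suppose a family (4) has the same derivatives through order two. Where $w(0,z)>0$, we must have $x(0,z)=0$. Where $w(0,z)=0$, we have $w(t,z)=w_2(t,z)+O(|t|^3)$ for a nonnegative quadratic form $w_2(\cdot,z)$.

Testing with $f(x)=|x|^4$ shows that $w_2(t,z)\,|x(0,z)|^4=0$ for almost every $z$ of the second kind. Testing with $f(x)=\langle y,x\rangle^2$ then gives
$$y^\top A(t)y=\int_\Omega w(0,z)\,\big\langle y,\partial_tx(0,z)\,t\big\rangle^2\,dz .$$
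The right side is a positive semidefinite quadratic form in the nine products $y_it_j$. Diagonalizing it gives a sum of squares of bilinear forms, a contradiction. ∎

## 7 Discussion

### 7.1 Velocities and the Tangent Functor

The functor `Tan` of [15] is a coend. On smooth families, it identifies tangent vectors of parameter spaces that are related by reparameterization. Theorem 5.1(iii) determines the velocities represented by its elements, but an element can carry more information than its velocity.

For example, suppose $\mu_0=\delta_0$, $f\ge0$ and $f(0)=0$. Then $\mu_tf$ has a critical point at $0$, so its second derivative along a tangent vector is invariant under reparameterization. Thus $(1-t^2)\delta_0+t^2\delta_1$ and the constant family define different elements, although both have velocity zero. We do not classify these extra invariants.

### 7.2 Scope

Compact support comes from requiring an expectation for every smooth function. Gaussian distributions would need a smaller class of test functions.

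We have not determined whether $C^2$ families have the same velocities as $C^{1,1}$ families. For singular supports, such as crossing curves, Theorem 5.1 remains exact, but we have not solved its inequalities explicitly.

## 8 Related Work

The tangent space of a probability distribution depends on the sense in which families are differentiable. Table 1 compares the main choices.

*Table 1. Velocities at $\mu$ under different notions of differentiability.*

| Setting | Velocities |
|---|---|
| $C^1$ in total variation [1] | $s\mu$, with $s\in L^1(\mu)$ of mean zero |
| Quadratic Wasserstein geometry [2] | $-\operatorname{div}(v\mu)$, with $v\in L^2(\mu)$ |
| Hellinger–Kantorovich geometry [11] | sums of $L^2$ transport and $L^2$ reweighting terms |
| Smooth on smooth test functions (this paper) | mass-zero integrals satisfying (F), possibly of arbitrarily high order |

Sherman, Michel and Carbin [15] introduce the type of integrals, its towers and the mass-zero constraint used here. They do not study which perturbations are realizable.

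The closest earlier characterization we know is that of Ay, Jost, Lê and Schwachhöfer [1], who determine the tangent cone for curves that are $C^1$ in total variation. Lê [9] develops diffeological statistical models from it. Those velocities are measures, so that setting excludes even a moving point mass. Wolansky [16] studies the Wasserstein cost of perturbing a measure by a signed measure, including cases where that cost is not linear in the size of the perturbation.

Christensen and Wu [4] study tangent spaces of general diffeological spaces. Karwowski, Nielsen and Staton [8] combine diffeological and measurable structure to treat the information geometry of probabilistic programs. ADEV [10] composes gradient estimators supplied for individual primitives. Our question is which derivatives such a primitive could have.

Several ingredients are classical. Criterion (ii) is modeled on Glaeser's inequality for nonnegative functions [5], and Lemma 3.2 is due to Mazur and Orlicz [12]. Smoothing by kernels with vanishing moments, at a scale tied to a parameter, goes back at least to Nash [14]. Thickness is a variant of the local polynomial inequalities studied by Jonsson and Wallin [7]. The obstruction to a sum of squares in §6.3 is Choi's [3]. To our knowledge, the repair of towers, criterion (F) and the description (3) are new.

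## 9 Conclusion

For compactly supported probability distributions tested against smooth functions, positivity constrains a velocity through the first three levels of its derivative tower and no further. The resulting tangent space is characterized by one inequality of Fisher type. For distributions thick in a manifold, motion away from the manifold must have finite energy, while perturbations along the support may have any finite order. Higher derivatives of the integrand can therefore be needed even for the first derivative of an expectation.

## References

1. N. Ay, J. Jost, H. V. Lê and L. Schwachhöfer. Parametrized measure models. *Bernoulli* 24, 2018. arXiv:1510.07305.
2. L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2005.
3. M.-D. Choi. Positive semidefinite biquadratic forms. *Linear Algebra and its Applications* 12, 1975.
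4. J. D. Christensen and E. Wu. Tangent spaces and tangent bundles for diffeological spaces. *Cahiers de Topologie et Géométrie Différentielle Catégoriques* 57, 2016.
5. G. Glaeser. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier* 13, 1963.
6. L. Hörmander. *The Analysis of Linear Partial Differential Operators I.* Springer, 1983.
7. A. Jonsson and H. Wallin. *Function Spaces on Subsets of $\mathbb R^n$.* Harwood, 1984.
8. J. Karwowski, F. Nielsen and S. Staton. Compositional information geometry of probabilistic programs. arXiv:2610.17886, 2026.
9. H. V. Lê. Diffeological statistical models, the Fisher metric and probabilistic mappings. *Mathematics* 8, 2020. arXiv:1912.02090.
10. A. K. Lew, M. Huot, S. Staton and V. K. Mansinghka. ADEV: Sound automatic differentiation of expected values of probabilistic programs. *PACMPL* 7 (POPL), 2023.
11. M. Liero, A. Mielke and G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Inventiones Mathematicae* 211, 2018.
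12. S. Mazur and W. Orlicz. Sur les espaces métriques linéaires (II). *Studia Mathematica* 13, 1953.
13. S. Mohamed, M. Rosca, M. Figurnov and A. Mnih. Monte Carlo gradient estimation in machine learning. *JMLR* 21, 2020.
14. J. Nash. The imbedding problem for Riemannian manifolds. *Annals of Mathematics* 63, 1956.
15. B. Sherman, J. Michel and M. Carbin. $\lambda_S$: Computable semantics for differentiable programming with higher-order functions and datatypes. *PACMPL* 5 (POPL), 2021. arXiv:2007.08017.
16. G. Wolansky. From optimal transportation to optimal teleportation. *Annales de l'Institut Henri Poincaré C* 34, 2017.
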